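# Exact ergodic control of a delayed system with jumps and of its Brownian limits

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the long-run control, with an entropic cost, of a counting process whose intensity is proportional to $1-q^{\,k-X(t)+X(t-\delta)}$. For every capacity $k$ and every $q\in[0,1)$ we solve the Hamilton-Jacobi-Bellman equation by a Bethe ansatz. This expresses the optimal value and feedback through the roots of $k$ explicit equations. Letting $k\to\infty$, we obtain the long-run values of two infinite-dimensional Brownian problems with quadratic control cost. The first is to keep $X(t)-X(t-\delta)$ below a given level, with or without costly pushes. The second is to steer a geometric Brownian motion with positive delayed drift, for a sufficiently small weight on the log-price. The first gives an exact formula, at every level, for Shepp's constant, the persistence exponent of $B(t+1)-B(t)$. We also solve the pricing problem for a reusable resource with fixed rental time and exponential demand.

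**Key-words:** Stochastic delayed systems with jumps, ergodic control, Hamilton-Jacobi-Bellman equation, Bethe ansatz, Shepp's constant.

*Mathematics Subject Classification:* 93E20, 34K50, 60G55, 60G15, 82B23.

## 1 Introduction

When a controlled system depends on its own past, the Hamilton-Jacobi-Bellman (HJB) equation is set on a space of paths. Existence and verification results are available, see de Feo and Święch [10] and, for the ergodic criterion, Lin, Lise and Touzi [23]. Explicit solutions are rare, and those we know are of two kinds. Some are linear-quadratic, following Kolmanovskii and Maizenberg [18]. In the others the value function sees the past only through a few linear functionals, as in Elsanousi, Øksendal and Sulem [12]. David [9] extended this second approach to systems with jumps and delayed controls. Such a reduction needs special coefficients, see [3, 14, 19].

Our aim is to solve delayed problems of neither kind. We start from the risky asset of [9]. If only its discrete delay is kept, the drift of the log-price is exponential in the increment of the log-price over the last $\delta$ units of time. We build this feature into a jump system.

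Fix $\delta>0$, an integer $k\ge1$ and $q\in[0,1)$. Let $N(dt,dz)$ be a Poisson random measure on $\mathbb R_+^2$ with Lebesgue intensity. The state follows

$$
dX(t)=\int_0^\infty \mathbf 1\big\{z\le u(t)\,(1-q^{\,k-Y(t^-)})\big\}\,N(dt,dz),\qquad Y(t)=X(t)-X(t-\delta),\tag{1.1}
$$

with $0^0=1$. The initial path is integer-valued, nondecreasing and càdlàg, with $Y(0)\le k$. A control $u$ is admissible if it is predictable, nonnegative and bounded. At most $k$ jumps occur in a window of length $\delta$, and for $q=0$ this is the only effect of the past. For $q>0$ and constant $u$, the process $q^{X(t)}$ solves a linear delay equation with jumps.

For $\alpha>0$ and $\kappa\in\mathbb R$, the performance function is

$$
J(u)=\limsup_{T\to\infty}\frac1T\,\mathbb E\int_0^T(1-q^{\,k-Y(t)})f(u(t))\,dt,\qquad f(u)=u\Big(1+\log\frac\alpha u\Big)-\kappa .
$$

This covers a reward per jump minus the relative entropy with respect to a constant control. It also covers the revenue of a seller facing exponential demand.

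**Problem 1.1** *Find $\sup_uJ(u)$ and an admissible control which attains it.*

A change of time reduces the problem to $\delta=1$, which we assume from now on. In Theorems 3.1 and 3.2 we show, for all values of the parameters, that the optimal value is $-(1-q)(w_1+\dots+w_k)$. Here $w$ is a specified solution of

$$
(\kappa-w_i)\prod_{j\ne i}(w_i-qw_j)=\alpha\,e^{(1-q)w_i}\prod_{j\ne i}(qw_i-w_j),\qquad i=1,\dots,k.\tag{1.2}
$$

The optimal feedback is an explicit function of $w$ and of the jump times in the last window. For $q=0$ and $0\le\kappa<\alpha$, Theorem 3.3 reduces (1.2) to one real equation.

Our second group of results concerns Brownian systems. Theorem 4.1 gives the least cost per unit time of keeping $X(t)-X(t-1)\le a$. When only the drift is controlled, this cost is the decay rate

$$
\rho=-\lim_{T\to\infty}\frac1T\log\mathbb P\big(B(t+1)-B(t)\le a\ \text{ for all } t\in[0,T]\big).
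$$

In 1971 Shepp [28] wrote this probability as an integral whose dimension grows with $T$, and left its rate of decay open. The rate has been approximated numerically [26], but we know of no earlier exact expression. We prove that, for every real $a$,

$$
\rho=\frac{a^2}2+\Theta^{-1}(a),\qquad \Theta(\mu)=-4\sqrt\pi\,\operatorname{Re}\Big[e^{i\pi/4}\,\zeta\Big(-\frac12,\,1+\frac{i\mu}{2\pi}\Big)\Big],\quad\mu\in\mathbb R,\tag{1.3}
$$

where $\zeta(\cdot,\cdot)$ is the Hurwitz zeta function.

Theorem 4.2 returns to the price $dS=\beta S(t-1)dt+\sigma S\,dB$ with $\beta>0$. For $p$ near $0$ it gives $\lim T^{-1}\log\mathbb E[S(T)^p]$, again a control value, through a scalar integral equation. Earlier work on linear equations of this type includes estimates of almost sure exponents [25] and mean square results [2].

Several tools are borrowed. The logarithmic transformation for jump processes appears in Sheu [29]. The rates $1-q^r$, the linear equation for $q^X$ and its diffusive scaling are those of the $q$-TASEP [6]; here the particle ahead is replaced by the past of the particle itself. We use the coordinate Bethe ansatz as in Lieb and Liniger [22], and a convexity argument of Yang and Yang [30]. Our parametric formulas are modelled on those of Derrida and Lebowitz [11], Brunet and Derrida [7] and Prolhac [27] for systems on a ring, without delay.

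The results have limits. The method depends on the form of the rates and costs, and it does not treat Brownian and jump noise in the same equation. For the Brownian problems we obtain the value but no explicit feedback.

Section 2 contains the notation and three preliminary results. Section 3 solves Problem 1.1 and Section 4 treats the Brownian problems. Section 5 gives applications to dynamic pricing and to scan statistics.

## 2 Notation and preliminary results

Let $\Delta=\{y\in\mathbb R^k:0\le y_1\le\dots\le y_k\le1\}$. At time $t$, a jump made at $s\in(t-1,t]$ has residual time $s+1-t$. Let $y(t)\in\Delta$ list these residual times with multiplicity, completed by zeros. If $r(y)$ is the number of zero coordinates of $y$, then $r(y(t))=k-Y(t)$. We set

$$
b(y)=1-q^{r(y)},\qquad y^+=(y_2,\dots,y_k,1),
$$

$$
\mathcal A\varphi(y)=-\sum_{i:\,y_i>0}\partial_i\varphi(y),\qquad 
\mathcal L\varphi(y)=\mathcal A\varphi(y)+b(y)\big(\alpha\varphi(y^+)-\kappa\varphi(y)\big).
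$$

These definitions and (1.1) make sense for $(q,\alpha,\kappa)$ in the connected open set $\Pi=(-1,1)\times(0,\infty)\times\mathbb R$. Logarithms are principal unless defined otherwise.

**Proposition 2.1 Itô's formula.** *If $u$ is admissible and $\varphi\in C^1(\Delta)$, then*

$$
\varphi(y(t))-\int_0^t\Big[\mathcal A\varphi(y(s))+u(s)b(y(s))\big(\varphi(y(s)^+)-\varphi(y(s))\big)\Big]ds
$$

*is a martingale.*

*Proof.* Between jumps the positive coordinates decrease at unit speed, and a jump sends $y$ to $y^+$. Apply the chain rule and compensate the jumps, whose intensity is bounded. $\square$

For bounded Borel $\varphi$, define the semigroup

$$
P_T\varphi(y)=\sum_{n\ge0}\int_{0<t_1<\dots<t_n<T}\ \prod_{i=1}^n\big(\alpha\, b(y(t_i^-))\big)\ e^{-\kappa\int_0^Tb(y(t))dt}\,\varphi(y(T))\,dt_1\cdots dt_n .\tag{2.1}
$$

Here $y(\cdot)$ starts from $y$ and jumps at the times $t_i$. Only sequences which respect $Y\le k$ are counted, so the sum is finite. Under a constant control $u\equiv\lambda>0$, the formula for the density of the jump times gives

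$$
P_T\varphi(y)=\mathbb E^y\Big[(\alpha/\lambda)^{X(T)-X(0)}\,e^{(\lambda-\kappa)\int_0^Tb(y(t))dt}\,\varphi(y(T))\Big].\tag{2.2}
$$

**Proposition 2.2 Principal eigenvalue.** *For each point of $\Pi$ there is a unique pair $(\Lambda,h)$ with $\Lambda\in\mathbb R$, $h$ bounded and positive, $h(0)=1$ and $P_2h=e^{2\Lambda}h$. This pair is real-analytic on $\Pi$, for the supremum norm on $h$. Moreover*

$$
T^{-1}\log P_T1\to\Lambda,\qquad P_{2m}1/P_{2m}1(0)\to h .
$$

*If $\varphi\in C^1(\Delta)$ is positive and $\mathcal L\varphi=\Lambda'\varphi$, then $\Lambda'=\Lambda$ and $\varphi=\varphi(0)h$.*

*Proof.* Put

$$
\nu(\varphi)=\sum_{m=0}^k\int_{0<s_1<\dots<s_m<1}\varphi(0,\dots,0,s_1,\dots,s_m)\,ds .
$$

There are constants $c,C>0$ with $c\,\nu(\varphi)\le P_2\varphi\le C\,\nu(\varphi)$ for all $\varphi\ge0$. The upper bound holds because the weights in (2.1) are bounded and $y(2)$ depends only on the jumps in $(1,2]$. For the lower bound, keep only the trajectories without jumps in $(0,1]$.

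By Birkhoff's theorem [5], an operator with such two-sided bounds has a positive eigenfunction, unique up to a factor. Its normalized powers converge in norm, at a geometric rate, to a projection onto this eigenfunction. This gives $(\Lambda,h)$ and the two limits, and shows that $e^{2\Lambda}$ is simple, isolated and dominant.

By (2.1), $P_2$ is an entire function of $(q,\alpha,\kappa)$ in operator norm. A simple isolated eigenvalue of such a family is analytic, as is its projection [17, Chapter VII]. Finally, if $\mathcal L\varphi=\Lambda'\varphi$, then Proposition 2.1 and (2.2) with $\lambda=\alpha$ give $P_2\varphi=e^{2\Lambda'}\varphi$. $\square$

Brownian problems are taken in the weak formulation. A control consists of a filtered probability space, a Brownian motion $B$ and a progressive process $u$ with $\mathbb E\int_0^Tu^2dt<\infty$.

**Proposition 2.3 Entropy formula.** *Let $\Phi:C([0,T])\to(-\infty,\infty]$ be Borel, with $\Phi(\omega)\ge-C(1+\|\omega\|_\infty)$ and $\mathbb P(\Phi(B)<\infty)>0$. Then*

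$$
\min_u\mathbb E\Big[\frac12\int_0^Tu^2dt+\Phi\Big(B+\int_0^\cdot u\,dt\Big)\Big]=-\log\mathbb E\,e^{-\Phi(B)}.
$$

*Proof.* The law of $B+\int u\,dt$ has entropy at most $\frac12\mathbb E\int u^2dt$ relative to Wiener measure. By Föllmer's theorem, every law of finite entropy arises in this way with equality; see [21]. Now apply the Gibbs variational principle. $\square$

## 3 Hamilton-Jacobi-Bellman equation and verification theorem

The HJB equation of Problem 1.1 is

$$
\mathcal AV(y)+b(y)\sup_{u\ge0}\big\{f(u)+u\,(V(y^+)-V(y))\big\}=\Lambda,\qquad y\in\Delta.\tag{3.1}
$$

The supremum is attained at $u=\alpha e^{V(y^+)-V(y)}$ and equals this number minus $\kappa$. Hence (3.1) is equivalent to $\mathcal Le^V=\Lambda e^V$.

For $w\in\mathbb C^k$ with distinct entries, let

$$
\Psi_w(y)=\sum_{\pi\in\mathfrak S_k}\ \prod_{i<j}\frac{w_{\pi(i)}-qw_{\pi(j)}}{w_{\pi(i)}-w_{\pi(j)}}\ \exp\Big((1-q)\sum_{i=1}^kw_{\pi(i)}y_i\Big).\tag{3.2}
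$$

This is an antisymmetric entire function of $w$ divided by the Vandermonde determinant. It therefore extends to an entire function of $q$, $y$ and the power sums $p_n(w)=\sum_jw_j^n$, $1\le n\le k$. The symmetrization identity [24, III (1.4)] and the relation $\Psi_{tw}(y)=\Psi_w(ty)$ give

$$
\Psi_w(0)=\Psi_0(y)=c_k:=\prod_{j=1}^k(1+q+\dots+q^{j-1})>0.\tag{3.3}
$$

In particular, $\Psi_w>0$ on $\Delta$ when $w$ is small and its entries are stable under conjugation.

**Theorem 3.1 Solution of the Hamilton-Jacobi-Bellman equation.** *Let $k\ge1$, $q\in[0,1)$, $\alpha>0$ and $\kappa\in\mathbb R$. System (1.2) has a solution $w$ such that $\Psi_w>0$ on $\Delta$ and $V=\log\Psi_w$ solves (3.1) with*

$$
\Lambda=-(1-q)\sum_{j=1}^kw_j .
$$

*This $\Lambda$ is that of Proposition 2.2, and the power sums of $w$ are real-analytic in $(q,\alpha,\kappa)$. Any solution $w'$ of (1.2) with distinct entries and $\Psi_{w'}>0$ on $\Delta$ equals $w$ up to order.*

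*Proof.* **Step 1: solutions of (1.2) give eigenfunctions.** Let $w$ solve (1.2) and have distinct entries, and write $\Psi=\Psi_w$. Term by term,

$$
\sum_i\partial_i^n\Psi=(1-q)^np_n(w)\,\Psi.\tag{3.4}
$$

Next,

$$
\partial_{i+1}\Psi=q\,\partial_i\Psi\quad\text{when }y_i=y_{i+1}.\tag{3.5}
$$

Indeed, pair each $\pi$ with the permutation obtained by exchanging $l=\pi(i)$ and $m=\pi(i+1)$. Up to a common factor, their contributions to $(\partial_{i+1}-q\partial_i)\Psi$ add up to

$$
\frac{w_l-qw_m}{w_l-w_m}(w_m-qw_l)+\frac{w_m-qw_l}{w_m-w_l}(w_l-qw_m)=0 .
$$

Finally,

$$
\kappa\Psi(y)-\frac{\partial_1\Psi(y)}{1-q}=\alpha\Psi(y^+)\quad\text{when }y_1=0.\tag{3.6}
$$

To see this, compare the term of the ordering $(l,\pi')$ on the left with that of $(\pi',l)$ on the right. Up to a common factor they are

$$
(\kappa-w_l)\prod_{j\ne l}\frac{w_l-qw_j}{w_l-w_j}\qquad\text{and}\qquad\alpha e^{(1-q)w_l}\prod_{j\ne l}\frac{qw_l-w_j}{w_l-w_j},
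$$

which agree by (1.2).

Now let $r=r(y)\ge1$. By (3.5) and (3.6),

$$
\sum_{i\le r}\partial_i\Psi=\frac{1-q^r}{1-q}\,\partial_1\Psi=-b(y)\big(\alpha\Psi(y^+)-\kappa\Psi(y)\big).
$$

Therefore $\mathcal L\Psi=-\sum_{i\le k}\partial_i\Psi=-(1-q)p_1(w)\Psi$. The same holds for $r=0$, where $b=0$.

**Step 2: a positive solution for an open set of parameters.** Suppose that $0<q<1$ and $0<\alpha<\kappa q^{k-1}$, and put $\eta=-\log q$. We look for $w_j=\kappa e^{-x_j}$ with $x$ in

$$
D=\{x_1>0,\ x_{j+1}-x_j>\eta\ \text{ for } 1\le j<k\}.
$$

On $D$, system (1.2) reads

$$
g_1(x_i)+\sum_{j>i}g_2(x_j-x_i)-\sum_{j<i}g_2(x_i-x_j)=0,
$$

where

$$
g_1(x)=\log(1-e^{-x})-(1-q)\kappa e^{-x}+\log\frac\kappa\alpha,\qquad g_2(x)=\log\frac{1-qe^{-x}}{q-e^{-x}} .
$$

The function $g_1$ increases from $-\infty$ to $\log(\kappa/\alpha)$ on $(0,\infty)$. The function $g_2$ decreases from $+\infty$ to $\eta$ on $(\eta,\infty)$. Let $G_1,G_2$ be primitives. Our system says that $x$ is a critical point of the convex function

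$$
\sum_iG_1(x_i)-\sum_{i<j}G_2(x_j-x_i).
$$

This function is continuous on $\overline D$, and it is coercive because $\log(\kappa/\alpha)>(k-1)\eta$. At a boundary point its derivative towards an interior point is $-\infty$. So it has a minimum in $D$, which solves (1.2). For $l\ne m$ we have either $w_l>w_m$ or $w_l<qw_m$. Every factor in (3.2) is then positive, and $\Psi_w>0$.

**Step 3: continuation.** Fix a smooth function $\vartheta\ge0$, not identically zero, with compact support in the interior of $\Delta$. At each point of $\Pi$, define $w$ up to order by

$$
p_n(w)=(1-q)^{-n}\,\frac{\int_\Delta h\,\sum_i(-\partial_i)^n\vartheta\,dy}{\int_\Delta h\,\vartheta\,dy},\qquad n=1,\dots,k.\tag{3.7}
$$

These power sums are real-analytic on $\Pi$ by Proposition 2.2.

Let $w'$ solve (1.2) with distinct entries and $\Psi_{w'}>0$. Step 1 and Proposition 2.2 give $\Psi_{w'}=c_kh$. Integrating (3.4) against $\vartheta$ then shows that $w'=w$ up to order.

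Let $R_i(w)$ be the difference between the two sides of (1.2). On the open set of Step 2 we have now proved, for every $y\in\Delta$ and $1\le n\le k$,

$$
\Psi_w(y)=c_kh(y),\quad \Lambda=-(1-q)p_1(w),\quad \mathcal L\Psi_w(y)=\Lambda\Psi_w(y),\quad \sum_iR_i(w)^n=0 .
$$

Each expression involving $w$ is symmetric and entire in $w$, hence real-analytic on $\Pi$. These identities therefore hold on all of $\Pi$. The last one gives $R_i(w)=0$ for every $i$. $\square$

**Theorem 3.2 Verification theorem.** *With $w$ as in Theorem 3.1, and for every initial path, $\sup_uJ(u)=-(1-q)\sum_jw_j$. An optimal control is*

$$
u^*(t)=\alpha\,\frac{\Psi_w(y(t^-)^+)}{\Psi_w(y(t^-))}.
$$

*Proof.* The feedback is bounded, and (1.1) is solved with it from one jump to the next. So $u^*$ is admissible. For any admissible $u$, Proposition 2.1 and (3.1) give

$$
\mathbb E\int_0^Tb(y(t))f(u(t))\,dt\le\Lambda T+V(y(0))-\mathbb E\,V(y(T)),
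$$

with equality for $u^*$. Since $V$ is bounded, it remains to divide by $T$. $\square$

This solution does not come from a reduction to sliding averages. Suppose that $k\ge2$ and that $V$ is a $C^1$ function of finitely many averages $\int_{-1}^0g(s)(X(t)-X(t+s))ds$ with continuous kernels $g$. Each average has the form $\sum_iG(y_i)$, so all partial derivatives of $\Psi_w$ agree where $y_1=\dots=y_k$. By (3.5) they vanish there, and (3.4) forces $\Lambda=0$.

For $q=0$ the roots can be described directly. In this case

$$
\Psi_w(y)=\det\big[w_j^{k-i}e^{w_jy_i}\big]\big/\det\big[w_j^{k-i}\big].
$$

For $\kappa\ge0$, let

$$
F(v)=v+k\log v+\log(v+\kappa),\qquad v\in\mathbb C\setminus(-\infty,0].
$$

We write $W$ for the principal branch of the Lambert function [8].

**Theorem 3.3** *Let $q=0$ and $0\le\kappa<\alpha$. For $x\in\mathbb R$ and $1\le j\le k$, the equation*

$$
F(v)=x+i\pi(2j-k-1)
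$$

*has a unique solution $v_j(x)$. There is a unique $x$ such that*

$$
k\log\alpha=\sum_{j=1}^k\big[v_j(x)+\log(v_j(x)+\kappa)\big],\tag{3.8}
$$

*and the roots of Theorem 3.1 are $w_j=-v_j(x)$.*

*If $\kappa=0$, put $K=k+1$ and $\omega_j(\mu)=W\big(-e^{-1+(\mu+2\pi ij)/K}\big)$. Then $w_j=-K\omega_j(\mu)$, where $\mu$ is the unique real number satisfying the first of the relations*

$$
\log\frac\alpha K=\frac\mu K-1+\sum_{j=1}^k\omega_j(\mu),\qquad \Lambda=K\sum_{j=1}^k\omega_j(\mu).\tag{3.9}
$$

*Moreover $\mu$ increases with $\alpha$ and takes every real value.*

*Proof.* In the upper half-plane $\operatorname{Im}F'<0$, so $F$ is injective there. Also $\operatorname{Im}F(v)>\operatorname{Im}v$ there, and $F$ maps $(0,\infty)$ increasingly onto $\mathbb R$. By symmetry, $F$ is injective on the cut plane.

As $v$ tends to the cut or to infinity, $F(v)$ leaves every compact subset of the strip $\{|\operatorname{Im}|<k\pi\}$. The image of $F$ is thus open and closed in this strip, and contains it. So the $v_j(x)$ exist, are distinct and analytic in $x$, and form a set stable under conjugation.

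As $x\to+\infty$, $\operatorname{Re}v_j\to+\infty$. As $x\to-\infty$, $v_j\to0$. The latter follows by inverting $e^{F/k}$ near $0$ if $\kappa>0$, and $e^{F/K}$ if $\kappa=0$.

Put $\alpha(x)=e^x/\prod_jv_j(x)>0$. For $q=0$ and $w=-v$, system (1.2) reads

$$
(-1)^{k-1}e^{F(v_i)}=\alpha\prod_jv_j .
$$

It holds with $\alpha=\alpha(x)$. For $x$ near $-\infty$ we have $\Psi_{-v}>0$ by (3.3). Hence $-v(x)$ is the solution of Theorem 3.1 at $\alpha(x)$. By analyticity of the power sums, this is true for all $x$.

Since the roots determine $x$, the map $\alpha(\cdot)$ is injective. Summing the $k$ equations which define the $v_j$ gives (3.8) for $\alpha(x)$. It follows that $\alpha(x)$ increases from $\kappa$ to $\infty$. For $\kappa=0$, put $x=K\log K-K+\mu$. Then $v_j=K\omega_j(\mu)$, and (3.8) becomes the first relation in (3.9). $\square$

## 4 Brownian systems with delay

We first consider

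$$
X(t)=B(t)+\int_0^tu(s)\,ds-A(t),\qquad X(t)-X(t-1)\le a\quad\text{for }1\le t\le T,
$$

where $a\in\mathbb R$ and $A$ is adapted and nondecreasing with $A(0)=0$. For $c\in(0,\infty]$, let

$$
\mathcal V(T)=\inf_{u,A}\mathbb E\Big[\frac12\int_0^Tu(t)^2dt+cA(T)\Big].
$$

We take $\infty\cdot0=0$, so that $c=\infty$ forbids pushes.

For $c<\infty$, let $\phi(z)=z^{-1}\exp\big(z^2/2+(a+c)z\big)$. For $\tau\ne0$, let $s(\tau)$ be the unique real solution of

$$
\arg(s+i\tau)=\tau(a+c+s).
$$

Let $\mathcal C$ be the curve $s(\tau)+i\tau$, completed by continuity at $\tau=0$ and oriented upwards. The function $\phi$ is positive on $\mathcal C$.

**Theorem 4.1 Control under a delayed constraint.** *For all $a\in\mathbb R$, $c\in(0,\infty]$ and $T\ge1$,*

$$
(T-1)\rho\le\mathcal V(T)\le T\rho ,
$$

*where $\rho$ is given as follows.*

*(i) If $c<\infty$, there is a unique $\theta>0$ with $\frac1{2\pi i}\int_{\mathcal C}\log(1+\theta\phi(z))\,dz=c$, and*

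$$
\rho=\frac1{2\pi i}\int_{\mathcal C}\log(1+\theta\phi(z))\frac{dz}z-ac-\frac{c^2}2 .
$$

*(ii) If $c=\infty$, then $\rho$ is given by (1.3), and $\Theta$ is a decreasing bijection of $\mathbb R$.*

*Proof.* **Step 1: elimination of the controls.** For a path $Z$, let

$$
R_{s,t}(Z)=\sup\sum_l\big(Z(t_l)-Z(t_l-1)-a\big),
$$

the supremum being over all families, possibly empty, of disjoint windows $(t_l-1,t_l]\subset(s,t]$. Take $Z=B+\int u\,dt$. Every feasible $A$ satisfies $A(T)\ge R_{0,T}(Z)$. The choice $A(t)=R_{0,t}(Z)$ is feasible, because

$$
R_{0,t}(Z)\ge R_{0,t-1}(Z)+Z(t)-Z(t-1)-a .
$$

Proposition 2.3 gives $\mathcal V(T)=-\log\mathbb E\,e^{-cR_{0,T}(B)}<\infty$.

**Step 2: Poisson approximation.** For large $k$, define $n>0$ by $k=n+a\sqrt n$. Let $N_k$ be a Poisson process of rate $n$ on $\mathbb R$, and put

$$
Z_k(t)=\frac{N_k(t)-nt}{\sqrt n},\qquad \mathcal V_k(T)=-\log\mathbb E\,e^{-cR_{0,T}(Z_k)}.
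$$

A window contributes its number of points minus $k$ to $\sqrt n\,R_{s,t}(Z_k)$.

From time $0$ on, accept each point unless $k$ points were accepted in the preceding unit of time. The accepted points follow (1.1) with $q=0$ and $u\equiv n$. The number $M(T)$ of rejected points satisfies

$$
\sqrt n\,R_{0,T}(Z_k)\le M(T)\le\sqrt n\,R_{-1,T}(Z_k).
$$

The first bound holds because each window contains at most $k$ accepted points. For the second, the window ending at the last rejection contains exactly $k$ accepted points; repeat this argument to the left of that window.

Given the accepted points, the rejections are Poisson with rate $n$ on $\{t:b(y(t))=0\}$. Take $\alpha=n$ and $\kappa=ne^{-c/\sqrt n}$. Then (2.2) gives

$$
\mathbb E\,e^{-cM(T)/\sqrt n}=e^{-(n-\kappa)T}P_T1(0).
$$

Hence $\mathcal V_k(T)/T\to\rho_k:=n-\kappa-\Lambda$.

For every integer $m\ge1$,

$$
\sum_{l=1}^mR_{(l-1)T,\,lT}\le R_{0,mT}\le\sum_{l=1}^mR_{(l-1)T,\,lT+1}.
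$$

The terms on the left are independent. Those on the right are increasing functions of the Poisson configuration. By the Harris-FKG inequality [20, Chapter 20], bounded decreasing functions of a Poisson process are positively correlated. Thus $m\mathcal V_k(T)\le\mathcal V_k(mT)\le m\mathcal V_k(T+1)$, and

$$
\mathcal V_k(T)\le T\rho_k\le\mathcal V_k(T+1),\qquad T>0.\tag{4.1}
$$

By the functional central limit theorem, $\mathcal V_k(T)\to\mathcal V(T)$. For $c<\infty$ this uses the continuity of $R_{0,T}$ in the supremum norm. For $c=\infty$ it uses that $\max_{1\le t\le T}(B(t)-B(t-1))$ has no atom, being the sum of $B(T)/T$ and an independent variable. So $(\rho_k)$ is bounded, and it remains to compute its limit.

**Step 3: the case $c<\infty$.** Put $v=-\kappa+\sqrt\kappa\,z$ and define

$$
\log\phi_k(z)=-\log z-\sqrt\kappa\,z-k\log(1-z/\sqrt\kappa)
$$

off $(-\infty,0]\cup[\sqrt\kappa,\infty)$. The function $\phi_k$ extends meromorphically to $\mathbb C$. For $\pm\operatorname{Im}z>0$, $F(v)$ equals $\pm ik\pi-\log\phi_k(z)$ plus a real constant. So the points $v_j$ of Theorem 3.3 correspond to zeros of $1+\theta_k\phi_k$, for some $\theta_k>0$.

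The function $g_k(s,\tau)=\tau^{-1}\operatorname{Im}\log\phi_k(s+i\tau)$ is real-analytic on the cut plane, and

$$
\partial_sg_k=|z|^{-2}+k|\sqrt\kappa-z|^{-2}>0 .
$$

Its zero set $\mathcal C_k$ is therefore an analytic graph over $|\tau|<k\pi/\sqrt\kappa$. It crosses the real axis in $(0,\sqrt\kappa)$, and $s\to+\infty$ at both ends. We have $\phi_k>0$ on $\mathcal C_k$.

A point to the right of $\mathcal C_k$ either satisfies $|\operatorname{Im}F|<k\pi$ or lies in $(0,\sqrt\kappa]$, where $\phi_k$ is positive or infinite. So in this region $1+\theta_k\phi_k$ has exactly the $k$ simple zeros above, and a pole of order $k$ at $v=0$. Also $\phi_k$ decays exponentially at infinity there.

Apply the argument principle with the weights $v$ and $\log(1+v/\kappa)$, which vanish at the pole. Integrating by parts and using (3.8), we get

$$
\frac\Lambda{\sqrt\kappa}=\frac1{2\pi i}\int_{\mathcal C_k}\log(1+\theta_k\phi_k)\,dz,\qquad 
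\frac{kc}{\sqrt n}-\Lambda=\frac1{2\pi i}\int_{\mathcal C_k}\log(1+\theta_k\phi_k)\frac{dz}z,\tag{4.2}
$$

with $\mathcal C_k$ oriented upwards.

Since $m_k=(k-\kappa)/\sqrt\kappa\to a+c$, we have $\log\phi_k\to z^2/2+(a+c)z-\log z$ locally uniformly. By the implicit function theorem, $\mathcal C_k\to\mathcal C$ in $C^1$ on bounded ranges of $\tau$. To control the tails, note that

$$
(\log\phi_k)'(z)=-\frac1z+\frac{m_k+z}{1-z/\sqrt\kappa}.
$$

This has no zero off the real axis. So $\log\phi_k$ decreases along each half of $\mathcal C_k$, at the rate $|(\log\phi_k)'|$ per unit length. For large $k$ this rate is at least $1$ outside a fixed disc. Hence, with $\theta_k$ replaced by a variable $\theta$, both integrals in (4.2) converge to those of (i), locally uniformly in $\theta$.

By symmetry the first integral equals $\frac1{2\pi}\int\log(1+\theta\phi_k)\,d\tau$. It increases strictly from $0$ to $\infty$ with $\theta$, and so does its limit. As $\rho_k$ is bounded,

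$$
\Lambda/\sqrt\kappa=(n-\kappa-\rho_k)/\sqrt\kappa\to c .
$$

Thus $\theta_k$ tends to the $\theta$ of (i). Finally $n-\kappa-kc/\sqrt n\to-ac-c^2/2$, and the second identity in (4.2) gives (i).

**Step 4: the case $c=\infty$.** Now $\kappa=0$. Put

$$
\Theta_k(\mu)=\sqrt K\Big(1-\sum_{j=1}^k\omega_j(\mu)\Big),
$$

which is holomorphic for $|\operatorname{Im}\mu|<\pi$. By (3.9) and $\Lambda=n-\rho_k$, the parameter $\mu_k$ corresponding to $\alpha=n$ satisfies

$$
\mu_k=\rho_k+K\log\frac nK+K-n=\rho_k-\frac{a^2}2+o(1),\qquad\Theta_k(\mu_k)=\frac{K-n+\rho_k}{\sqrt K}\to a.\tag{4.3}
$$

For $\mu<0$, the series $W(-x)=-\sum_{l\ge1}l^{l-1}x^l/l!$ gives

$$
\sum_{j=0}^k\omega_j(\mu)=-K\sum_{l\ge1}\frac{(lK)^{lK-1}}{(lK)!}\,e^{l\mu-lK}.
$$

The expansion of $W$ at its branch point gives $\sqrt K(1+\omega_0(\mu))\to\sqrt{-2\mu}$. By Stirling's formula,

$$
\Theta_k(\mu)\to\sqrt{-2\mu}+\frac1{\sqrt{2\pi}}\sum_{l\ge1}\frac{e^{l\mu}}{l^{3/2}},\qquad\mu<0.\tag{4.4}
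$$

The right side is $\Theta(\mu)$. This follows by continuing to $s=3/2$ the classical identity [13, §1.11]

$$
\sum_{l\ge1}l^{-s}e^{l\mu}=\Gamma(1-s)\sum_{j\in\mathbb Z}(2\pi ij-\mu)^{s-1},\qquad s<0 .
$$

To extend the convergence, we use

$$
\Theta_k''=-K^{-3/2}\sum_{j=1}^k\frac{\omega_j}{(1+\omega_j)^3}.
$$

On a compact subset of the strip the $\omega_j$ are bounded. Since $1+\omega e^{1+\omega}$ has a double zero at $\omega=-1$,

$$
C|1+\omega_j|^2\ge\big|1-e^{(\mu+2\pi ij)/K}\big|\ge C^{-1}\min(j,K-j)/K .
$$

So $|\Theta_k''|\le C'\sum_{j\ge1}j^{-3/2}$ there. With (4.4), this makes $(\Theta_k)$ locally bounded. By Vitali's theorem, $\Theta_k\to\Theta$ locally uniformly on $\mathbb R$.

Each $\Theta_k$ is nonincreasing, because $\Lambda$ is nondecreasing in $\alpha$. The limit is analytic and not constant, hence strictly decreasing. By (4.3), every limit point of the bounded sequence $(\mu_k)$ solves $\Theta(\mu)=a$. As $a$ is arbitrary, $\Theta$ is onto, and $\rho_k\to a^2/2+\Theta^{-1}(a)$. $\square$

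Our second problem concerns the price

$$
dS(t)=\big(\beta S(t-1)+\sigma u(t)S(t)\big)dt+\sigma S(t)\,dB(t),
$$

with $\beta,\sigma>0$ and a positive continuous initial path. A further drift $\mu S(t)$ can be removed by passing to $e^{-\mu t}S(t)$, which replaces $\beta$ by $\beta e^{-\mu}$. Let

$$
\mathcal V_p(T)=\sup_u\mathbb E\Big[p\log S(T)-\frac12\int_0^Tu(t)^2dt\Big].
$$

For $p<0$ this measures the worst-case growth under an entropy penalty. Define

$$
\varphi(\tau)=\Gamma(1+i\tau)\Big(\frac{\sigma^2}\beta\Big)^{i\tau}e^{\sigma^2(i\tau-\tau^2)/2},\qquad H(\tau)=\frac1\pi\int_0^\infty\frac{1-\cos t\tau}{e^t-1}\,dt,
$$

and let $\mathcal B$ be the closed unit ball of the complex space $L^1(\mathbb R,(1+|\tau|)d\tau)$.

**Theorem 4.2 Control of the delayed geometric Brownian motion.** *Let $\beta,\sigma>0$. There is $\theta_0>0$ such that, for real $|\theta|<\theta_0$, the equation*

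$$
G=-\log\big(1-\theta\,\varphi\,e^{-H*G}\big)\tag{4.5}
$$

*has a unique solution in $\mathcal B$. The numbers $p=\frac1{2\pi}\int G\,d\tau$ are real and cover a neighbourhood of $0$. For each of them,*

$$
\lim_{T\to\infty}\frac{\mathcal V_p(T)}T=\lim_{T\to\infty}\frac1T\log\mathbb E\big[S^0(T)^p\big]=\frac{\sigma^2}{2\pi}\int_{\mathbb R}\Big(\frac12+i\tau\Big)G(\tau)\,d\tau,
$$

*where $S^0$ is the uncontrolled price.*

*Proof.* By linearity and positivity we may take the initial path equal to $1$. Write $S=S^0$ and $\mathcal E(t)=e^{\sigma B(t)-\sigma^2t/2}$. Then

$$
S(t)=\mathcal E(t)\Big(1+\beta\int_0^t\mathcal E(s)^{-1}S(s-1)\,ds\Big).\tag{4.6}
$$

By induction over unit intervals, $S$ depends continuously on $\log\mathcal E$ and on the initial path, and

$$
\sup_{[0,T]}|\log S|\le C_T\big(1+\sup_{[0,T]}|\log\mathcal E|\big).\tag{4.7}
$$

Proposition 2.3 therefore gives $\mathcal V_p(T)=\log\mathbb E[S(T)^p]$.

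**Step 1: a price with jumps.** For large $k$, define $q\in(0,1)$, $\kappa$, $\gamma$ and $\eta$ by

$$
\kappa=\frac{\sigma^2}{(1-q)^2},\qquad\gamma=(1-q)\kappa,\qquad\gamma e^\gamma q^k=\beta,\qquad\eta=-\log q .
$$

This determines $q$, and $q\to1$ as $k\to\infty$. Let $X$ solve (1.1) with $u\equiv\kappa$ and initial path $\lfloor\gamma t/\eta\rfloor$. This path is allowed once $\gamma>\beta$. Put $S_k(t)=e^{\gamma t}q^{X(t)}$, so that $1\le S_k\le1/q$ on $[-1,0]$. By (2.2), for all real $p$,

$$
L_k(p):=\lim_{T\to\infty}\frac1T\log\mathbb E[S_k(T)^p]=p\gamma+\Lambda(q,\kappa q^p,\kappa).
$$

In particular $L_k$ is real-analytic.

Let $\tilde X=X-\int_0^\cdot\kappa\, b(y(s))\,ds$. Since $q^{k-Y(t)}=\beta S_k(t-1)/(\gamma S_k(t))$,

$$
dS_k(t)=\beta S_k(t-1)\,dt-(1-q)S_k(t^-)\,d\tilde X(t).
$$

Thus $S_k$ satisfies (4.6) and (4.7), with $\mathcal E$ replaced by $\mathcal E_k$, where

$$
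\log\mathcal E_k(t)=-\eta\tilde X(t)-(\eta-1+q)\int_0^t\kappa\, b(y(s))\,ds .
$$

We have $b\le1$ and $\kappa\eta^2\to\sigma^2$. The exponential martingale inequality then shows that $\sup_{[0,T]}|\log\mathcal E_k|$ has exponential moments of every order, bounded in $k$. By (4.7) the same is true of $\sup_{[0,T]}|\log S_k|$.

As $\gamma\to\infty$, it follows that $b(y(t))\to1$ uniformly on $[0,T]$, in probability. The martingale central limit theorem gives $\mathcal E_k\Rightarrow\mathcal E$, and hence $S_k\Rightarrow S$.

**Step 2: if $p_k\to p$ and $L_k(p_k)\to L$, then $\ell_T(p):=T^{-1}\log\mathbb E[S(T)^p]\to L$.** Two solutions of (1.1) with the same noise and the same constant control stay ordered if their initial paths are ordered. Indeed, when they meet, the one with the higher past has the larger intensity.

Let $\underline S_k$ and $\overline S_k$ be the infimum and supremum of $S_k$ on $[T-1,T]$. At time $T$, compare $X$ with solutions restarted from integer translates of its initial path. We obtain

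$$
q^2\underline S_k\,S_k'(t)\le S_k(T+t)\le q^{-1}\overline S_k\,S_k'(t),\qquad t\ge-1,
$$

where $S_k'$ is a copy of $S_k$ independent of the past. Iterating, we see that $L_k(p_k)$ lies between

$$
T^{-1}\log\mathbb E[(q^2\underline S_k)^{p_k}]\qquad\text{and}\qquad T^{-1}\log\mathbb E[(\overline S_k/q)^{p_k}].
$$

By Step 1, $L$ lies between $T^{-1}\log\mathbb E[\underline S^{\,p}]$ and $T^{-1}\log\mathbb E[\overline S^{\,p}]$, with the same notation for $S$.

It remains to show that both bounds are $\ell_T(p)+o(1)$. The process $S/\mathcal E$ is nondecreasing. For $T\ge2$ it grows on $[T-1,T]$ by a factor of at most $1+\beta\int_{T-1}^T\mathcal E(t-1)/\mathcal E(t)\,dt$. So all moments of $\overline S/\underline S$ are bounded in $T$. By Hölder's inequality, for each $r>1$, both bounds lie between

$$
r\,\ell_T(p/r)-o(1)\qquad\text{and}\qquad \ell_T(pr)/r+o(1).
$$

The functions $\ell_T$ are convex and vanish at $0$. They are locally bounded above, uniformly in $T\ge2$: use $S\ge\mathcal E$ for negative powers, and Itô's formula with Gronwall's lemma for positive ones. They are therefore locally equi-Lipschitz, and we conclude by letting $r\downarrow1$.

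**Step 3: a discrete form of (4.5).** Let

$$
\chi(w)=e^w\prod_{j\ge0}(1-q^jw/\kappa)^{-1}.
$$

Parametrize the circle $|w|=\kappa q$ by $w=\kappa q^{1+i\tau}$, $|\tau|\le\pi/\eta$. On this interval put $\varphi_k(\tau)=q^{-ik\tau}\chi(w)/\chi(\kappa q)$, and put $\varphi_k=0$ elsewhere. In terms of the $q$-gamma function, on the interval,

$$
\varphi_k(\tau)=\Gamma_q(1+i\tau)\,(\sigma^2/\beta)^{i\tau}\exp\big(\kappa[\,i\tau(1-q)+q^{1+i\tau}-q\,]\big).
$$

Since $\Gamma_q\to\Gamma$ as $q\uparrow1$ [1, Chapter 10], $\varphi_k\to\varphi$ pointwise. The product in $\chi$ has positive Taylor coefficients, so on the interval

$$
|\varphi_k(\tau)|\le e^{-\kappa q(1-\cos\eta\tau)}\le e^{-c_0\tau^2},
$$

with $c_0>0$ independent of $k$. Also let

$$
H_k(\tau)=\frac\eta\pi\sum_{n\ge1}\frac{1-\cos n\eta\tau}{e^{n\eta}-1}.
$$

Then $0\le H_k(\tau)\le|\tau|$ and $H_k\to H$ pointwise.

It follows that $|H_k*G|\le(1+|\tau|)\|G\|$. Hence there is $\theta_0>0$, independent of $k$, such that for complex $|\theta|<\theta_0$ the map

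$$
G\mapsto-\log(1-\theta\varphi_ke^{-H_k*G})
$$

is a $\frac12$-contraction of $\mathcal B$. The same holds for the map in (4.5). The fixed points $G_k$ and $G$ are holomorphic in $\theta$. The maps converge pointwise by dominated convergence, so $G_k\to G$ in norm.

For real $\theta$ we have $G_k(-\tau)=\overline{G_k(\tau)}$. So $p_k=\frac1{2\pi}\int G_k\,d\tau$ is real, $|p_k|<1$ and $p_k\to p$. At $\theta=0$, $dp/d\theta=\frac1{2\pi}\int\varphi\,d\tau>0$, because $\varphi$ is the characteristic function of a law with positive density. Thus $p$ covers a neighbourhood of $0$.

**Step 4: the fixed point produces a solution of (1.2).** Let $\theta$ be real. By its equation, $G_k$ is an analytic function on the circle. Write $G_k=\sum_{n\in\mathbb Z}d_nw^n$, so that $d_0=\eta p_k$. Define

$$
Q(w)=w^k\exp\Big(-\sum_{n\ge1}\frac{d_{-n}w^{-n}}{1-q^n}\Big),\qquad P(w)=\exp\Big(-\sum_{n\ge1}\frac{q^nd_nw^n}{1-q^n}\Big),
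$$

for $|w|\ge\kappa q$ and $|w|\le\kappa$ respectively. On the circle,

$$
e^{-G_k}=\frac{q^{p_k}Q(w)P(w/q)}{q^kQ(w/q)P(w)},\qquad 
-H_k*G_k=\text{const}+\sum_{n\ge1}\frac{q^n(d_nw^n+d_{-n}w^{-n})}{1-q^n}.
$$

The fixed point equation becomes

$$
q^kQ(w/q)P(w)-q^{p_k}Q(w)P(w/q)=\theta'\chi(w),\tag{4.8}
$$

where $\theta'/\theta$ is a positive continuous function of $\theta$.

Divide (4.8) by $P(w)P(w/q)$. The right side is then holomorphic in $|w|<\kappa q$. On the left, the coefficient of $w^{-n}$ is $q^{k+n}-q^{p_k}$ times that of $Q/P$, and this factor is not zero for $n\ge1$. So $Q/P$ has no negative powers. Thus $Q$ extends to an entire function, which must be a real monic polynomial of degree $k$. Its roots $w_j$ lie in $|w|<\kappa q$, where (4.8) remains valid.

Evaluate (4.8) at $w_j$ and at $qw_j$, and use $\chi(w)/\chi(qw)=e^{(1-q)w}/(1-w/\kappa)$. This gives

$$
(\kappa-w_j)\,q^kQ(w_j/q)=-\kappa q^{p_k}e^{(1-q)w_j}Q(qw_j).\tag{4.9}
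$$

Fix $k$ and let $\theta\to0$, $\theta\ne0$. Then $Q=w^k+O(\theta)$, while $(q^k-q^{p_k})Q(0)=\theta'$. So the roots are small, distinct and nonzero. Dividing (4.9) by $(1-q)w_j$ yields (1.2) with $\alpha=\kappa q^{p_k}$. By (3.3) and Theorem 3.1, $\Lambda=-(1-q)\sum_jw_j=-d_{-1}$. In other words,

$$
L_k(p_k)=\frac1{2\pi}\int\kappa\big(1-q-\eta q^{1+i\tau}\big)G_k(\tau)\,d\tau .
$$

Both sides are real-analytic in $\theta$, so this holds for all real $|\theta|<\theta_0$. The factor in front of $G_k$ is bounded by $C(1+|\tau|)$ and tends to $\sigma^2(\frac12+i\tau)$. Let $k\to\infty$ and apply Step 2. $\square$

## 5 Applications

We give two applications of the case $q=0$.

### Example 1: Dynamic pricing of a reusable resource

A firm owns $k$ identical units, each rented for exactly one unit of time. Customers arrive at rate $\lambda$ and have independent exponential valuations with mean $1$. At the price $\pi(t)\ge0$, rentals occur at rate $\lambda e^{-\pi(t)}$ whenever a unit is free. Gallego and van Ryzin [15] solved the problem with this demand when units are never returned. For reusable units, see [4] for guarantees on static prices.

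**Problem 5.1** *Find a predictable price process which maximizes the long-run expected revenue per unit time.*

**Proposition 5.2** *Let $\mu$ solve (3.9) with $\alpha=\lambda/e$, and write $\omega_j=\omega_j(\mu)$. The optimal revenue rate is $(k+1)\sum_{j=1}^k\omega_j$. If the residual rental times are $y\in\Delta$ and a unit is free, an optimal price is*

$$
\pi^*(y)=1+\log\frac{D(y_1,\dots,y_k)}{D(y_2,\dots,y_k,1)},\qquad D(y)=\det\big[\omega_j^{\,k-i}e^{-(k+1)\omega_jy_i}\big]_{i,j=1}^k .
$$

*Proof.* With $u=\lambda e^{-\pi}$, the revenue rate is $u\log(\lambda/u)$. This is $f(u)$ for $\alpha=\lambda/e$ and $\kappa=0$. Theorems 3.2 and 3.3 give the result, provided that $\pi^*\ge0$.

For $q=\kappa=0$, increasing $y$ only shrinks the domain of integration in (2.1). So $P_T1$ is nonincreasing in $y$, and by Proposition 2.2 so is $h$. Since $y^+\ge y$ coordinatewise, $\pi^*\ge1$. $\square$

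### Example 2: Shepp's constant and the Poisson scan statistic

Determinantal formulas for the two probabilities below are due to Shepp [28] and to Huntington and Naus [16]. Their size grows with the horizon. The control problems give the exact rates of decay.

**Proposition 5.3**

*(i) Let $a\in\mathbb R$ and let $\rho$ be given by (1.3). For all $T\ge0$,*

$$
e^{-(T+1)\rho}\le\mathbb P\Big(\max_{0\le t\le T}\big(B(t+1)-B(t)\big)\le a\Big)\le e^{-T\rho}.
$$

*(ii) Let $\lambda>0$ and $k\ge1$, and let $\Lambda$ be given by (3.9) with $\alpha=\lambda$. For $T\ge1$, the probability that a Poisson process of rate $\lambda$ has at most $k$ points in every unit window of $[0,T]$ lies between $e^{-T(\lambda-\Lambda)}$ and $e^{-(T-1)(\lambda-\Lambda)}$.*

*Proof.* For $c=\infty$, the probability in (i) is $e^{-\mathcal V(T+1)}$, so Theorem 4.1 applies. Statement (ii) is (4.1) with $c=\infty$ and $n=\lambda$. The proof of (4.1) holds for every rate and every $k$. $\square$

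For $|\mu|<2\pi$, the classical expansion of the polylogarithm in (4.4), see [13, §1.11], gives

$$
\Theta(\mu)=\frac1{\sqrt{2\pi}}\sum_{j\ge0}\zeta\Big(\frac32-j\Big)\frac{\mu^j}{j!},
$$

where $\zeta$ is now the Riemann zeta function. Shepp's constant at level $0$ is the real zero of this series, $\rho=1.5972\ldots$, in agreement with the numerical estimate of [26]. At level $1$ the formula gives $\rho=0.5720\ldots$
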